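# Convergence of Anderson Acceleration for Nonconvex ADMM Based on a Three-Point Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration can be applied to nonconvex ADMM through its Douglas-Rachford form. Ouyang, Peng, Yao, Zhang and Deng proved that a safeguarded solver of this kind converges on sub-analytic problems, using the theory of the Douglas-Rachford envelope and the nonsmooth Kurdyka-Łojasiewicz inequality. In this paper, we prove their theorems under the same assumptions without importing either. The three-point identity for a Bregman distance bounds the difference of two envelope values from both sides. The lower bound gives sufficient decrease for the full range of step sizes. The upper bound controls the length of the iteration by the variation of one bounded curve whose coordinates are piecewise monotone.

## 1. Introduction

Many optimization problems in graphics and imaging have the form

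$$\min_{x,z}\ f(x)+g(z)\qquad\text{s.t.}\quad Ax-Bz=c,\tag{1}$$

with $f$ and $g$ possibly nonconvex. The alternating direction method of multipliers (ADMM) treats the two terms separately, so its steps are cheap, but it may need many of them. Ouyang et al. [OPY+20] therefore apply Anderson acceleration [And65] to the equivalent Douglas-Rachford (DR) iteration, and keep an accelerated point only if it lowers the DR envelope sufficiently. Their main theorem states that the whole sequence converges. A companion theorem shows that cluster points yield stationary points of (1).

Their proof draws on two bodies of work. One is the analysis of the envelope in [TP20], whose decrease estimate is proved by cases. The other is the Kurdyka-Łojasiewicz (KL) method, which needs a nonsmooth gradient inequality, a subgradient estimate and a study of the cluster set.

In this paper, we replace both by the two halves of a single inequality, Eq. (10) below. Our contributions are:

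- We derive sufficient decrease from the lower half in a few lines, with no case distinction and no loss in the range of step sizes.
- We derive convergence of the whole sequence from the upper half. This step uses no KL inequality, desingularizing function or subgradient.

Beyond elementary analysis, we quote only two textbook facts about sub-analytic sets. They are stated in Section 3.1, and neither concerns optimization.

## 2. Related Works

**Nonconvex DR splitting.** Li and Pong [LP16] proved convergence for small step sizes by applying the KL inequality to a merit function. Themelis and Patrinos [TP20] obtained the tight range using the envelope of [PSB14]. Like them, we start the decrease estimate by testing the new envelope at the old minimizer. Later work treats line searches [TSP22], weakly convex problems [Ate23] and objectives with more terms [DPT24]. The first two build on [TP20], and the third uses the KL property.

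**Bregman distances.** Liu and Pong [LP17] observed that the forward-backward envelope is a Moreau envelope for a Bregman distance. The DR envelope differs from it by a change of variable [TP20], and we use the same distance. The three-point identity is due to Chen and Teboulle [CT93]. The lower bound on the distance in Appendix B is a classical inequality for smooth convex functions [Nes04, Theorem 2.1.5], which we reprove.

**Finite length.** The usual way to prove that a descent sequence has finite length is the KL method [ABS13, BST14]. We use instead the *talweg*, a curve that picks a least steep point on each level set. This idea underlies Kurdyka's proof of the KL inequality [Kur98]. It has been used to characterize that inequality [BDLM10] and to bound the length of continuous trajectories [DD17, DK21]. Our addition is a direct comparison between the discrete iterates and the talweg, in which the curve is never differentiated. We are not aware of an earlier use of this comparison for DR splitting or ADMM.

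## 3. Algorithm

This section fixes the notation and recalls the solver of [OPY+20].

### 3.1. Preliminary

**ADMM and DR splitting.** As in [OPY+20], $f$ and $g$ are proper and lower semicontinuous (lsc), and the sub-problems below have solutions. Let $\beta>0$ be the penalty parameter and $\gamma=1/\beta$. On $\mathbb R^n$, where $n$ is the number of rows of $A$, define

$$\varphi_1(u)=\inf\{f(x)\mid Ax=u\},\qquad \varphi_2(v)=\inf\{g(z)\mid Bz+c=v\}.$$

Given $s_k$, the solver computes

$$\begin{aligned}
x_k&\in\operatorname*{argmin}_x\ f(x)+\tfrac\beta2\|Ax-s_k\|^2, & u_k&=Ax_k,\\
z_k&\in\operatorname*{argmin}_z\ g(z)+\tfrac\beta2\|Bz+c-(2u_k-s_k)\|^2, & v_k&=Bz_k+c.
\end{aligned}\tag{2}$$

Any choice of minimizers is allowed. Write $\operatorname{prox}_F(s)=\operatorname{argmin}_w\{F(w)+\frac12\|w-s\|^2\}$. Minimizing first over the sets $\{Ax=u\}$ and $\{Bz+c=v\}$ shows that

$$u_k\in\operatorname{prox}_{\gamma\varphi_1}(s_k),\qquad v_k\in\operatorname{prox}_{\gamma\varphi_2}(2u_k-s_k).\tag{3}$$

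The DR mapping is

$$\mathcal G(s)=\{s+v-u\mid u\in\operatorname{prox}_{\gamma\varphi_1}(s),\ v\in\operatorname{prox}_{\gamma\varphi_2}(2u-s)\}.$$

**Stationary points.** Let $\partial$ be the generalized subdifferential [RW98, Definition 8.3]. A point $u$ is stationary for $\varphi_1+\varphi_2$ if $0\in\partial\varphi_1(u)+\partial\varphi_2(u)$. A point $(x,y,z)$ is stationary for (1) if

$$Ax-Bz=c,\qquad-\beta A^Ty\in\partial f(x),\qquad\beta B^Ty\in\partial g(z).$$

The only property of $\partial$ that we use is Fermat's rule, which is immediate from the definition: if $F$ is proper, $q$ is smooth and $w$ minimizes $F+q$, then $-\nabla q(w)\in\partial F(w)$.

**Sub-analytic sets.** A subset of $\mathbb R^N$ is *sub-analytic* if, near every point of $\mathbb R^N$, it is the projection of a bounded semi-analytic set. A function $F$ is sub-analytic if its graph $\{(w,F(w))\mid F(w)<\infty\}$ is. We call the globally sub-analytic sets *definable*, and call a map definable if its graph is. All we need to know about this class is the following.

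- **(F.1)** [Gab68, vdD86] It contains all semi-algebraic sets and all bounded sub-analytic sets. It is closed under finite unions, complements, products and coordinate projections. Hence a set described from definable sets by logical connectives and quantifiers over real variables is definable.
- **(F.2)** (Monotonicity theorem [vdD98, Chapter 3].) For a definable real function on an interval, one can remove finitely many points so that the function is monotone on each remaining subinterval.

### 3.2. Safeguarded Anderson Acceleration

We keep the assumption labels of [OPY+20].

- **(A.1)** $\varphi_1$ is differentiable with $L$-Lipschitz gradient, and there is $\sigma\in[-L,L]$ such that $\langle\nabla\varphi_1(w)-\nabla\varphi_1(u),w-u\rangle\ge\sigma\|w-u\|^2$ for all $w,u$.
- **(A.2)** $\varphi_2$ is proper and lsc.
- **(A.3)** $\varphi_1+\varphi_2$ has a minimizer.

For $\gamma L<1$, strong convexity shows that $u=\operatorname{prox}_{\gamma\varphi_1}(s)$ exists and is unique. The *DR envelope* is

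$$\psi_{\rm E}(s)=\min_w\Big\{\varphi_1(u)+\varphi_2(w)+\langle\nabla\varphi_1(u),w-u\rangle+\tfrac1{2\gamma}\|w-u\|^2\Big\}.\tag{4}$$

**Algorithm 1.** Choose $s_0$, and repeat for $k=0,1,\dots$:

1. Compute $x_k,u_k,z_k,v_k$ by (2).
2. Form a candidate $s_{\rm AA}$ by Anderson acceleration.
3. Set $s_{k+1}=s_{\rm AA}$ if
$$\psi_{\rm E}(s_{\rm AA})\le\psi_{\rm E}(s_k)-\nu_1\|v_k-u_k\|^2-\nu_2\|s_{\rm AA}-s_k\|^2.\tag{5}$$
Otherwise take the plain DR step $s_{k+1}=s_k+v_k-u_k$.

Our analysis holds for arbitrary candidates, so we omit the formula for $s_{\rm AA}$.

**Remark 3.1.** Algorithm 1 is the iteration described in the text of [OPY+20] and analyzed in its proofs, without a stopping test. We read two places in that paper as misprints: the rejection branch of the pseudocode restores the previous iterate without taking the DR step, and the definition of $L$-smoothness has a squared norm.

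## 4. Convergence Analysis

The first theorem uses the following conditions. A function is *level-bounded* if all its sublevel sets are bounded, and we set $1/0=\infty$.

- **(B.1)** $\nu_1>0$ and $\nu_2\ge0$.
- **(B.2)** $\varphi_1+\varphi_2$ is level-bounded.
- **(B.3)** $\gamma<\min\big\{\frac1{2\max\{-\sigma,0\}},\frac1L\big\}$.
- **(B.4)** For every $s$, the function $z\mapsto g(z)+\frac\beta2\|Bz+c-s\|^2$ is level-bounded and bounded from below.

**Theorem 4.1** ([OPY+20]). *Assume (A.1)–(A.3) and (B.1)–(B.3). The iterates of Algorithm 1 have the following properties.*

*(a) The values $\psi_{\rm E}(s_k)$ are nonincreasing, and $\|v_k-u_k\|\to0$.*

*(b) The sequence $(s_k,u_k,v_k)$ is bounded, so it has a convergent subsequence. Whenever $s_{k_i}\to s^*$, we have $s^*\in\mathcal G(s^*)$, and $u^*=\operatorname{prox}_{\gamma\varphi_1}(s^*)$ is stationary for $\varphi_1+\varphi_2$.*

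*(c) If (B.4) also holds, then $\{z_{k_i}\}$ is bounded. Let $z^*$ be any of its cluster points, let $x^*$ minimize $f(x)+\frac\beta2\|Ax-s^*\|^2$, and let $y^*=u^*-s^*$. Then $(x^*,y^*,z^*)$ is stationary for (1).*

The main theorem needs two more conditions.

- **(C.1)** $\nu_1>0$ and $\nu_2>0$.
- **(C.2)** The following function is sub-analytic:
$$\mathcal D_\gamma(s,u,v)=\varphi_1(u)+\varphi_2(v)+\tfrac1\gamma\langle s-u,v-u\rangle+\tfrac1{2\gamma}\|v-u\|^2.$$

**Theorem 4.2** ([OPY+20]). *Assume (A.1)–(A.3), (B.1)–(B.3) and (C.1)–(C.2). Then $\sum_k\|s_{k+1}-s_k\|<\infty$, and $(s_k,u_k,v_k)$ converges to a point $(s^*,u^*,v^*)$ with $s^*\in\mathcal G(s^*)$ and $v^*=u^*=\operatorname{prox}_{\gamma\varphi_1}(s^*)$.*

Appendices C and D deduce the two theorems from the propositions below.

### 4.1. A Two-Sided Inequality for the Envelope

Assume (A.1)–(A.3) and (B.3), and put

$$\Phi=\gamma(\varphi_1+\varphi_2),\qquad h=\tfrac12\|\cdot\|^2-\gamma\varphi_1,\qquad D(w,u)=h(w)-h(u)-\langle\nabla h(u),w-u\rangle.$$

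With $\mu=1-\gamma L$ and $M=1-\gamma\sigma$, Assumption (B.3) reads $0<\mu\le M<\frac32$. Integrating (A.1) along a segment gives

$$\tfrac\mu2\|w-u\|^2\le D(w,u)\le\tfrac M2\|w-u\|^2.\tag{6}$$

By the triangle inequality, both maps $H=\mathrm{Id}\pm\gamma\nabla\varphi_1$ satisfy

$$\mu\|w-u\|\le\|H(w)-H(u)\|\le2\|w-u\|.\tag{7}$$

These two maps appear in the optimality condition for $u=\operatorname{prox}_{\gamma\varphi_1}(s)$:

$$s=u+\gamma\nabla\varphi_1(u),\qquad 2u-s=u-\gamma\nabla\varphi_1(u)=\nabla h(u).\tag{8}$$

In particular, $s$ and $u$ are Lipschitz functions of each other.

**Definition 4.3.** A point $(t,u,v)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$ is an *envelope triple* if

$$\Phi(v)+D(v,u)\ \le\ t\ \le\ \Phi(w)+D(w,u)\qquad\text{for all }w.\tag{9}$$

Equivalently, $v$ minimizes $\Phi+D(\cdot,u)$ and $t$ is the minimum. This function is proper, lsc and coercive by (A.2), (A.3) and (6), so a triple exists for every $u$.

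**Proposition 4.4.** *(i) Let $u=\operatorname{prox}_{\gamma\varphi_1}(s)$. Then $(t,u,v)$ is an envelope triple if and only if $t=\gamma\psi_{\rm E}(s)$ and $v\in\operatorname{prox}_{\gamma\varphi_2}(2u-s)$.*

*(ii) Any two envelope triples $(t,u,v)$ and $(t',u',v')$ satisfy*

$$D(u',u)+\langle p,\,v-u'\rangle\ \le\ t-t'\ \le\ D(u',u)+\langle p,\,v'-u'\rangle,\tag{10}$$

*where $p=\nabla h(u')-\nabla h(u)$.*

Appendix A contains the proof. The lower half of (10) gives the decrease along a plain DR step, which was first proved, with another constant, in [TP20, Theorem 4.1].

**Proposition 4.5.** *Let $\kappa=\frac{\mu^2}4\big(\frac3{2M}-1\big)>0$. If $s'\in\mathcal G(s)$, then $\gamma\psi_{\rm E}(s)-\gamma\psi_{\rm E}(s')\ge\kappa\|s'-s\|^2$.*

We prove this in Appendix B.

### 4.2. Comparison with [OPY+20]

| Step | Proof in [OPY+20] | Proof here |
|---|---|---|
| Decrease | Quoted from [TP20], where it is proved by cases | Lower half of (10) |
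| Boundedness and cluster points | Lower bound and level-boundedness of the envelope; outer semicontinuity of the proximal map | Eq. (9) with $t\le t_0$ defines a compact set |
| Stationarity for (1) | Subdifferential calculus for image functions | Fermat's rule in (2) |
| Whole sequence | Continuity of the envelope, structure of the cluster set, uniform KL inequality, subgradient estimate, two cases | Upper half of (10) |
| Use of (C.2) | Nonsmooth KL inequality | (F.1) and (F.2) |

The last row does not trade one tool for a stronger one. The proof of the KL inequality for lsc functions in [BDLS07] already relies on (F.1) and (F.2). It also needs Whitney stratifications, a projection formula for subgradients and Kurdyka's theorem.

## 5. Concluding Remarks

We have derived both convergence theorems of [OPY+20] from one two-sided inequality. The resulting bound on $\sum_k\|s_{k+1}-s_k\|$ is independent of the candidates, and depends on the starting point only through $\psi_{\rm E}(s_0)$.

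The approach has two limitations, both outside the statements of these theorems. It uses (C.2) directly, so it does not cover a function $\mathcal D_\gamma$ that is only known to have the KL property. It also does not address the linear rate that [OPY+20] obtains in a remark, under an extra hypothesis on the KL exponent.

## Appendix A: Proof for Proposition 4.4

(i) Expanding $D$ gives

$$\Phi(w)+D(w,u)=\gamma\big(\varphi_1(u)+\varphi_2(w)+\langle\nabla\varphi_1(u),w-u\rangle\big)+\tfrac12\|w-u\|^2.$$

By (4), the minimum over $w$ is $\gamma\psi_{\rm E}(s)$. By (8), the expression differs from $\gamma\varphi_2(w)+\frac12\|w-(2u-s)\|^2$ by a term independent of $w$. So its set of minimizers is $\operatorname{prox}_{\gamma\varphi_2}(2u-s)$.

(ii) Testing each triple in (9) at the minimizer of the other gives

$$D(v,u)-D(v,u')\ \le\ t-t'\ \le\ D(v',u)-D(v',u').$$

The definition of $D$ gives the three-point identity

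$$D(w,u)-D(w,u')=D(u',u)+\langle p,w-u'\rangle.\tag{11}$$

Applying it with $w=v$ and $w=v'$ yields (10). ∎

## Appendix B: Proof for Proposition 4.5

Take envelope triples $(t,u,v)$ for $s$ and $(t',u',v')$ for $s'$, with $s'-s=v-u$. By (8), $p=2(u'-u)-(v-u)$, that is, $v-u'=(u'-u)-p$. Since $\langle p,u'-u\rangle=D(u',u)+D(u,u')$, the lower half of (10) becomes

$$t-t'\ge2D(u',u)+D(u,u')-\|p\|^2.$$

Put $w=u'-p/M$ in (11) and use (6):

$$D(u',u)=D(w,u)-D(w,u')+\frac{\|p\|^2}M\ \ge\ \frac{\|p\|^2}{2M}.$$

By symmetry, $D(u,u')$ obeys the same bound. Hence $t-t'\ge\big(\frac3{2M}-1\big)\|p\|^2$. Finally, (7) and (8) give $\|p\|\ge\mu\|u'-u\|\ge\frac\mu2\|s'-s\|$. ∎

## Appendix C: Proof for Theorem 4.1

Let $t_k=\gamma\psi_{\rm E}(s_k)$. By (3) and Proposition 4.4(i), $(t_k,u_k,v_k)$ is an envelope triple. An accepted step satisfies (5). A plain step satisfies Proposition 4.5 with $s_{k+1}-s_k=v_k-u_k$. So every step satisfies

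$$t_k-t_{k+1}\ge\min\{\kappa,\gamma\nu_1\}\,\|v_k-u_k\|^2,\tag{12}$$

$$t_k-t_{k+1}\ge\min\{\kappa,\gamma\nu_2\}\,\|s_{k+1}-s_k\|^2.\tag{13}$$

Thus all $(t_k,u_k,v_k)$ lie in the set $K$ of envelope triples with $t\le t_0$.

The set $K$ is compact. Each inequality in (9) is a closed condition, because $\Phi$ is lsc and $D$ is continuous. Moreover, on $K$ we have

$$\min\Phi\le\Phi(v)+\tfrac\mu2\|v-u\|^2\le t\le t_0.$$

This bounds $t$ and $\|v-u\|$, and it bounds $v$ by (B.2).

**(a)** The sequence $t_k$ decreases to a finite limit $t^*$, so $\|v_k-u_k\|\to0$ by (12).

**(b)** The sequence $(u_k,v_k)$ is bounded because $K$ is, and then $s_k$ is bounded by (8). If $s_{k_i}\to s^*$, then $u_{k_i}\to u^*$ by (7) and (8), and $v_{k_i}\to u^*$ by (a). As $K$ is closed, $(t^*,u^*,u^*)\in K$. Proposition 4.4(i) gives $u^*\in\operatorname{prox}_{\gamma\varphi_2}(2u^*-s^*)$, so $s^*\in\mathcal G(s^*)$. By (8) and Fermat's rule,

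$$-\nabla\varphi_1(u^*)=\beta(u^*-s^*)\in\partial\varphi_2(u^*).$$

**(c)** By (2), for every $z$,

$$g(z_k)+\tfrac\beta2\|v_k-(2u_k-s_k)\|^2\le g(z)+\tfrac\beta2\|Bz+c-(2u_k-s_k)\|^2.\tag{14}$$

Taking $z=z_0$ shows that $g(z_k)$ is bounded above. Since $Bz_k+c=v_k$ is bounded, (B.4) with $s=0$ shows that $z_k$ is bounded.

Pass to a further subsequence along which $z_{k_i}\to z^*$. Then $Bz^*+c=u^*$. Since $g$ is lsc, the limit of (14) shows that $z^*$ minimizes $g(z)+\frac\beta2\|Bz+c-(2u^*-s^*)\|^2$. As in (3), we have $Ax^*=u^*$, and so $Ax^*-Bz^*=c$. Fermat's rule at $x^*$ and at $z^*$ gives $-\beta A^Ty^*\in\partial f(x^*)$ and $\beta B^Ty^*\in\partial g(z^*)$. ∎

## Appendix D: Proof for Theorem 4.2

We keep the notation of Appendix C. Let $t\in[\min\Phi,t_0]$. Among the pairs $(u,v)$ with $(t,u,v)\in K$, let $(a(t),b(t))$ minimize $\|v-u\|$, taking the lexicographically smallest pair in case of ties. This is possible because $K$ is compact. If there is no such pair, put $a(t)=b(t)=0$. The curve $a$ is our talweg.

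**Lemma D.1.** *The total variation $V$ of $a$ is finite.*

*Proof.* We first check that $K$ is definable. Let $\Lambda=\{w\mid\Phi(w)\le t_0\}$, which is bounded by (B.2). Let $\Omega$ be an open ball containing $\Lambda$ and every $u$ that occurs in $K$. For $w\in\Lambda$ and $u\in\Omega$,

$$\Phi(w)=\gamma\mathcal D_\gamma(w,w,w),\qquad\varphi_1(u)=\mathcal D_\gamma(u,u,v_0)-\varphi_2(v_0)-\tfrac1{2\gamma}\|v_0-u\|^2.$$

Here $\varphi_2(v_0)$ is finite, $\Phi$ is bounded on $\Lambda$, and $\varphi_1$ is bounded on $\Omega$. So both formulas involve only the part of the graph of $\mathcal D_\gamma$ inside a large ball. That part is definable by (C.2) and (F.1). Hence $\Lambda$, $\Phi|_\Lambda$ and $h|_\Omega$ are definable. So is $\nabla h|_\Omega$, by the $\varepsilon$–$\delta$ definition of the gradient, and therefore so is $D|_{\Omega\times\Omega}$.

In the description of $K$ by (9), we may restrict $u$ to $\Omega$. Since $D\ge0$ and $t\le t_0$, we may also restrict $v$ and $w$ to $\Lambda$. By (F.1), $K$ is definable, and then so is $a$.

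By (F.2), each coordinate of $a$ is piecewise monotone with finitely many pieces. It is also bounded, so its variation is finite. ∎

*Proof of Theorem 4.2.* Put

$$a_k=a(t_k),\qquad b_k=b(t_k),\qquad\ell_k=\|a_{k+1}-a_k\|,\qquad\delta_k=\sqrt{t_k-t_{k+1}}.$$

Since $t_k$ is monotone, $\sum_k\ell_k\le V$. By the minimality of $(a_k,b_k)$ and by (12), there is a constant $C\ge1$ such that

$$\|b_k-a_k\|\le\|v_k-u_k\|\le C\delta_k\qquad\text{for all }k.$$

Apply the upper half of (10) to the triples $(t_k,a_k,b_k)$ and $(t_{k+1},a_{k+1},b_{k+1})$. We have $D(a_{k+1},a_k)\le\ell_k^2$ by (6), and $\|p\|\le2\ell_k$ by (7). Therefore

$$\delta_k^2\le\ell_k^2+2C\ell_k\delta_{k+1}\le\big(2C\ell_k+\tfrac12\delta_{k+1}\big)^2.$$

Taking square roots and rearranging gives

$$\delta_k\le4C\ell_k+(\delta_{k+1}-\delta_k).$$

The last term telescopes, and $\delta_k\to0$. Hence $\sum_k\delta_k\le4CV$. By (13) and (C.1),

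$$\sum_k\|s_{k+1}-s_k\|\le\frac{4CV}{\sqrt{\min\{\kappa,\gamma\nu_2\}}}<\infty.$$

So $s_k$ converges to some $s^*$, and $u_k\to u^*=\operatorname{prox}_{\gamma\varphi_1}(s^*)$ by (7) and (8). Parts (a) and (b) of Theorem 4.1 give $v_k\to u^*$ and $s^*\in\mathcal G(s^*)$. ∎
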